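# Finding zeros by subdivision with random test points

Claude

*Autonomous unpublished manuscript*

The multilevel subdivision algorithm of Dellnitz, Schütze and Sertl converges to a relative global attractor when it is driven by diffeomorphisms and the images of boxes are computed exactly. For damped Newton maps this attractor can be the entire search box. We analyse the algorithm with a fixed number $m$ of independent random test points per box and at least two step sizes, each used infinitely often. The Jacobian may be singular away from the zeros. We prove that the limit almost surely contains nothing but zeros in three cases: for explicitly nondegenerate polynomial systems and almost all step sizes, for non-affine entire functions with a nonempty set of zeros in the box, all simple, and for almost every smooth function. If the step sizes are less than one, the limit is the whole zero set except with a probability exponentially small in $m$.

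*Keywords:* Newton's method, subdivision algorithm, random test points, global zero finding

## 1. Introduction

We consider the task of locating all zeros of a smooth function $g:\mathbb R^n\to\mathbb R^n$ in a box $Q$ from point evaluations of $g$ and $Dg$. Dellnitz *et al.* (2002) proposed to treat the damped Newton maps
$$f_l(x)=x-h_lDg(x)^{-1}g(x),\qquad l=1,\dots,s,\tag{1.1}$$
as dynamical systems, and to cover their common invariant sets by an extension of the subdivision algorithm of Dellnitz & Hohmann (1997). Their main result, Proposition 2.7, gives convergence to the relative global attractor of $f_1,\dots,f_s$ if each map is used infinitely often.

This leaves three gaps. First, the maps must be diffeomorphisms, which Newton maps usually are not (their Remark 3.2). Second, the attractor is only known to contain the zeros; equality is expected generically for two or more random step sizes (their Remark 3.4). Third, the proof uses exact images of boxes, whereas the computations use a few test points per box.

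Later work has addressed the first and the third point for a single map. Dellnitz *et al.* (2016) treat continuous non-invertible maps. Junge (2000) replaces test points by enclosures, and Rieger (2019) proves convergence of such implementations for homeomorphisms. The limit in these convergence results is again the relative global attractor. For polynomials in one complex variable there are also results on individual Newton orbits: Hubbard *et al.* (2001) construct universal starting sets, and Sumi (2021) proves almost sure convergence for suitably distributed random complex step sizes. We are not aware of a theorem identifying the limit of the subdivision algorithm with a fixed number of random test points.

In this paper we close all three gaps together. With exact images the expected equality is false: in one of the examples of Dellnitz *et al.* (2002) no box is ever removed, whatever the step sizes (Examples 3.1). With random test points it becomes true. We take $s\ge2$ distinct step sizes in $(0,1]$ and any fixed number $m\ge1$ of independent uniform test points per box, and we consider

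- polynomial systems with only regular complex zeros, none at infinity, which satisfy the rank condition (R) of Section 3, for almost all step sizes;
- non-affine entire functions of one variable whose zeros in $Q$ exist and are simple, for all step sizes;
- almost every perturbation of an arbitrary $C^\infty$ function, for any prescribed step sizes.

Our main result (Theorem 5.2) states that the limit almost surely consists of zeros. For step sizes less than one, it contains all zeros with probability at least $1-C\kappa^m$, where $\kappa<1$. For step sizes greater than $1-2^{-1/n}$, the error is eventually of the order of the box diameter and the number of boxes is bounded.

The reason is that sampling creates holes at all scales, as in fractal percolation. A first moment argument shows that such random sets avoid large patterns from low-dimensional families; see Shmerkin & Suomala (2017) for sharp results on fractal percolation. On the other hand, the limit of the algorithm contains backward orbits of all its points. Section 2 turns this conflict into a statement on general dynamical systems. In Section 3 we combine it with a convexity property of two Newton maps. The hypotheses needed there are verified in Section 4, and the main theorem follows in Section 5.

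## 2. The subdivision algorithm with test points

### 2.1 *Relative global attractors of implicit systems*

Let $Q\subset\mathbb R^n$ be a closed axis-parallel box with nonempty interior. To allow for singularities we describe the dynamical systems by $C^1$ maps $\Phi_l:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$, $l=1,\dots,s$. Each $f_l$ is defined and continuous on an open set and satisfies $\Phi_l(x,f_l(x))=0$ there.

An *$l$-edge* is a pair $(x,y)\in Q\times Q$ with $\Phi_l(x,y)=0$. Its *tail* is $x$ and its *head* is $y$. We write $\Phi_x,\Phi_y$ for the partial derivatives of $\Phi_l$ at the edge. A *path* is a sequence of consecutive edges, and infinite paths always have the form $\dots\to x_2\to x_1\to x_0$. For $y\in M\subset Q$, the *tree* $T_M(y)$ consists of $y$ and all points from which a path in $M$ leads to $y$.

DEFINITION 2.1 A set $M\subset Q$ is *backward invariant* if, for every $l$, every point of $M$ is the head of an $l$-edge with tail in $M$. The *relative global attractor* $A_Q$ is the union of all backward invariant sets.

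For diffeomorphisms and $\Phi_l(x,y)=y-f_l(x)$ this is the attractor of Dellnitz *et al.* (2002), by their Lemmas 2.3 and 2.5.

### 2.2 *Exact and random selection*

Let $\mathcal G_k$ be the grid of $2^k$ closed boxes obtained from $Q$ by $k$ bisections, taking the coordinates in cyclic order. These boxes have diameter $\delta_k\asymp2^{-k/n}$. They are homothetic to a box $W_\nu$ centred at the origin, where $\nu=k\bmod n$. We write $\|\cdot\|_\nu$ for the operator norm belonging to the unit ball $W_\nu$.

Step $k$ uses an index $u_k\in\{1,\dots,s\}$, which may depend on the outcome of the earlier steps. Throughout we assume that
$$\text{each index occurs infinitely often in }\{u_k\}.\tag{2.1}$$

**The algorithm.** Start with $\mathcal B_0=\{Q\}$, and let $Q_k$ denote the union of $\mathcal B_k$.

(i) *Subdivision.* Let $\hat{\mathcal B}_k\subset\mathcal G_k$ consist of the halves of the boxes in $\mathcal B_{k-1}$.

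(ii) *Random selection.* Draw $m$ uniformly distributed test points in each box of $\hat{\mathcal B}_k$, independently of each other and of earlier draws. Let $\mathcal B_k$ consist of the boxes of $\hat{\mathcal B}_k$ which contain the image of some test point under $f_{u_k}$. Test points where $f_{u_k}$ is undefined are ignored.

*Exact selection* instead keeps each box which contains the head of a $u_k$-edge with tail in $Q_{k-1}$. In both cases we set $Q_\infty=\bigcap_kQ_k$. The known convergence argument carries over at once.

LEMMA 2.2 Under either rule $Q_\infty$ is backward invariant. Under exact selection $Q_\infty=A_Q$.

*Proof.* Let $y\in Q_\infty$. Whenever $u_k=l$ there is an $l$-edge $(x_k,y_k)$ with $x_k\in Q_{k-1}$ and $|y_k-y|\le\delta_k$. By (2.1), a subsequence converges to an $l$-edge $(x,y)$ with $x\in Q_\infty$. Under exact selection every backward invariant subset of $Q_{k-1}$ lies in $Q_k$, which gives the second claim. □

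### 2.3 *The limit under random selection*

The *type* of step $k$ is the pair $(u_k,k\bmod n)$. A type is *frequent* if, for infinitely many $k$, at least $k/(sn)$ of the first $k$ steps have this type. Every run has a frequent type.

A box may be hit with certainty when the map compresses another box into it. We single out the edges near which this may happen.

DEFINITION 2.3 An $l$-edge is *shielding* for the type $(l,\nu)$ if
$$\det\Phi_x=0\qquad\text{or}\qquad\Phi_xW_\nu\subset\Phi_yW_\nu .$$

The shielding edges of a given type form a compact set.

LEMMA 2.4 Fix a type $(l,\nu)$ and a compact set $K\subset Q$. Suppose that $y\in Q$ is not the head of a shielding edge with tail in $K$. Then there are an open ball $V$ around $y$ and numbers $p>0$, $k_0$ with the following property. If step $k\ge k_0$ has type $(l,\nu)$, if $Q_{k-1}\subset K$, and if $B_1,\dots,B_P\in\hat{\mathcal B}_k$ are pairwise disjoint subsets of $V$, then, conditionally on the earlier steps,
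$$\mathbb P(B_1,\dots,B_P\in\mathcal B_k)\le\frac1{Pp}.$$

*Proof.* Write $W=W_\nu$. At every solution $x\in K$ of $\Phi_l(x,y)=0$ the matrix $\Phi_x$ is invertible. By compactness and the implicit function theorem there are a ball $V$ around $y$ and finitely many $C^1$ maps $\psi_i:V\to\mathbb R^n$ such that every $l$-edge in $K\times V$ has the form $(\psi_i(y'),y')$. Shrinking $V$, we may assume that the $\psi_i$ are Lipschitz and that their images are at positive distance from each other.

We have $D\psi_i(y)=-\Phi_x^{-1}\Phi_y$, so the symmetric compact convex set $D\psi_i(y)W$ does not contain $W$. Hence there is a linear functional $\xi_i$ with $\max_W\xi_i=1$ and $|\xi_i|<1$ on $D\psi_i(y)W$. Shrinking $V$ again, we find $\beta<1$ with
$$|\xi_iD\psi_i(y')w|\le\beta\qquad\text{for all }i,\ y'\in V,\ w\in W.$$

Let $B\subset V$ be a box of $\mathcal G_k$, a translate of $\rho W$, say. On $\psi_i(B)$ the functional $\xi_i$ varies by at most $2\beta\rho$, while on any $B'\in\mathcal G_k$ it varies by $2\rho$. Consider the two parts of $B'$ on which $\xi_i$ differs from its maximum, or from its minimum, by less than $(1-\beta)\rho$. One of them is disjoint from $\psi_i(B)$, and each fills at least a fixed proportion $\eta>0$ of $B'$.

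The sets $\psi_i(B)$ together meet at most $C$ boxes of $\mathcal G_k$, with $C$ independent of $k$ and $B$. For large $k$ no box meets two of them. Thus all images of test points miss $B$ with probability at least $p=\eta^{Cm}$.

Let $Y$ be the number of boxes among $B_1,\dots,B_P$ which are missed. If test point $t$ hits two disjoint boxes with probabilities $a_t$ and $b_t$, then both are missed with probability
$$\prod_t(1-a_t-b_t)\le\prod_t(1-a_t)\prod_t(1-b_t).$$
Hence $\operatorname{Var}Y\le\mathbb EY$, and Chebyshev's inequality gives $\mathbb P(Y=0)\le1/\mathbb EY\le1/(Pp)$. □

We call $X\subset Q$ *tame* if, for every $P$, the set
$$\mathcal T_P=\bigcup_{y\in X}T_Q(y)^P\subset\mathbb R^{nP}$$
can be covered by countably many Lipschitz images of $[0,1]^n$. The point is that this dimension does not grow with $P$.

PROPOSITION 2.5 Let $X$ be tame. Under random selection the following holds almost surely. For every frequent type and every $y_0\in X\cap Q_\infty$, each accumulation point of $T_{Q_\infty}(y_0)$ is the head of a shielding edge with tail in $Q_\infty$.

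*Proof.* Fix a type, an integer $j$ and a union $K$ of boxes of $\mathcal G_j$. Countably many of the balls in Lemma 2.4 cover all points to which that lemma applies. Fix one such ball $V$, with constants $p$ and $k_0$, and choose $P\ge4^{sn}/p$. The tuples in $\mathcal T_P\cap V^P$ with distinct entries are covered by countably many compact sets $S\subset V^P$, each of which consists of tuples with distinct entries and lies in a Lipschitz image of $[0,1]^n$. Fix one such $S$. We claim that
$$\mathbb P\big(Q_j=K,\ \text{the type is frequent},\ S\cap Q_\infty^P\neq\emptyset\big)=0.\tag{2.2}$$

Choose $k_1\ge\max(j,k_0)$ so large that, for $k\ge k_1$, any boxes $B_1,\dots,B_P\in\mathcal G_k$ whose product meets $S$ are pairwise disjoint and lie in $V$. There are $O(\delta_k^{-n})=O(2^k)$ such tuples of boxes. Fix one. For $k_1\le i\le k$ let $\mathcal A_i$ be the event that $Q_j=K$ and that the ancestors of $B_1,\dots,B_P$ in $\mathcal G_i$ all belong to $\mathcal B_i$. Let $t_i$ count the steps of the given type in $(k_1,i]$.

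The number $t_i$ is known before the test points of step $i$ are drawn. By Lemma 2.4, $4^{snt_i}\mathbf 1_{\mathcal A_i}$ is therefore a supermartingale, and
$$\mathbb P\big(\mathcal A_k,\ t_k\ge k/(sn)-k_1\big)\le4^{snk_1-k}.$$
Summing over the tuples gives $O(2^{-k})$. On the event in (2.2) one of these events occurs for infinitely many $k$, so (2.2) follows from the Borel–Cantelli lemma.

We discard the countably many null events (2.2). Suppose that the assertion fails at an accumulation point $y$. By compactness there is a $j$ such that $y$ is not the head of a shielding edge with tail in $K=Q_j$. Then $y$ lies in one of the balls $V$, and $V$ contains $P$ distinct points of $T_{Q_\infty}(y_0)$. These form a tuple in some $S\cap Q_\infty^P$, a contradiction. □

EXAMPLE 2.6 Let the $f_l$ be diffeomorphisms such that every $Df_l(x)$, $x\in Q$, has an eigenvalue of modulus greater than one. Then $Q$ is tame and no edge is shielding. Almost surely all trees in $Q_\infty$ are finite, so $Q_\infty$ is a (possibly empty) union of finite common invariant sets, however large $A_Q$ and $m$ are.

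## 3. The removal of spurious invariant sets

From now on $g$ is of class $C^\infty$, $s\ge2$, and $h_1,\dots,h_s\in(0,1]$ are distinct. The maps $f_l$ are given by (1.1) wherever $Dg$ is invertible, and
$$\Phi_l(x,y)=h_lg(x)+Dg(x)(y-x).$$
Let $\mathcal N$ be the set of zeros of $g$ in $Q$. We first show that exact selection can fail completely.

EXAMPLES 3.1

(a) Example 3.1(b) of Dellnitz *et al.* (2002) is $g(x)=x^3-x+1/\sqrt2$ on $Q=[-5,5]^2\subset\mathbb C$. For a step size $h\in(0,1]$, the preimages of $y\in Q$ are the roots of
$$(h-3)x^3+3yx^2+(1-h)x+h/\sqrt2-y .$$
Their product has modulus less than $4$, so one of them satisfies $|x|<2$. Hence $A_Q=Q$ for all step sizes.

(b) The failure can be stable. Let $g_i(x)=x_i^3-3x_i$ and $Q=[-3,3]^n$. The $i$th component of $\Phi_l$ equals $\mp2h_l$ at $x_i=\pm1$. For small $\epsilon>0$ and all $y\in Q$ it therefore has opposite signs on the two corresponding faces of $[-1+\epsilon,1-\epsilon]^n$, a cube on which $Dg$ is invertible. The Poincaré–Miranda theorem gives $A_Q=Q$, for $g$ and for all $C^1$-close functions.

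(c) Assuming diffeomorphisms does not help. For $g(x)=x/\sqrt{1+x^2}$ we have $f_l(x)=(1-h_l)x-h_lx^3$. If all $h_l\ge0.9$, these maps are diffeomorphisms near the compact set $\{1/2\le|x|\le2\}$ and map it over itself. This set contains no zero, and these properties persist under $C^2$-small perturbations of $g$.

The *direction* of an $l$-edge $(x,y)$ is $w=(x-y)/h_l$. We have
$$Dg(x)w=g(x),\qquad\Phi_y=Dg(x),\qquad\Phi_x=(h_l-1)Dg(x)-h_lD^2g(x)[w,\cdot\,].\tag{3.1}$$
The edge is *regular* if $Dg(x)$ is invertible. In that case $x$ determines $w$, $y=f_l(x)$, and $Df_l(x)=-\Phi_y^{-1}\Phi_x$. We assume:

**(R)** The derivative of $(x,w)\mapsto g(x)-Dg(x)w$ has rank $n$ at each zero of this map in $Q\times\mathbb R^n$.

By Sard's theorem, (R) holds for $g-c$ for almost every $c\in\mathbb R^n$. It implies that $(\Phi_x,\Phi_y)$ has rank $n$ at every edge. Taking $w=0$, it also implies that the zeros in $Q$ are regular, so $\mathcal N$ is finite.

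Let $h_{\min}=\min_lh_l$ and $\lambda\in(1-h_{\min},1)$. At a zero, $Df_l=(1-h_l)I$. Hence there is a union $U$ of open balls of equal radius around the points of $\mathcal N$ on which $Dg$ is invertible and
$$d(f_l(x),\mathcal N)\le\lambda\,d(x,\mathcal N)\qquad\text{for all }l.\tag{3.2}$$
We set $X=Q\setminus U$. This set is compact and contains no zero. Every edge with head in $X$ has its tail in $X$, so $T_Q(y)=T_X(y)$ for $y\in X$.

A *minimal set* is a set which is minimal among the nonempty compact backward invariant subsets of $X$. Intersections of chains of such subsets are again of this kind, so each of them contains a minimal set by Zorn's lemma. A *fork* of a tree $T$ is a point of $T$ which is the tail of two edges with heads in $T$ and different directions. The next lemma is where two step sizes are needed.

LEMMA 3.2 Let $M$ be a minimal set and suppose that $T=T_M(y_0)$ has no fork. Then every point of $M$ is an accumulation point of $T$. In particular, $M$ is perfect and hence uncountable.

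*Proof.* For $y\in T$ and each $l$ choose an $l$-edge $(\phi_l(y),y)$ with $\phi_l(y)\in M$. Then $\phi_l(y)\in T$. All edges from a point $x\in T$ into $T$ have the same direction $w(x)$, so $x=\phi_l(y)$ implies $y=x-h_lw(x)$. Thus $\phi_l$ is injective.

Suppose that $T$ is finite. Then each $\phi_l$ is bijective, and $x\mapsto x-h_lw(x)$ permutes $T$. The polynomial
$$h\mapsto\sum_{x\in T}|x-hw(x)|^2$$
of degree at most two takes the same value at $0$, $h_1$ and $h_2$, and so it is constant. This gives $w=0$ and, by (3.1), $g=0$ on $T$, which is impossible in $X$.

Therefore the set $T'\subset M$ of accumulation points of $T$ is nonempty and compact. If distinct points $y_i\in T$ converge to $y$, then the distinct points $\phi_l(y_i)$ accumulate at some $x\in T'$, and $(x,y)$ is an $l$-edge. So $T'$ is backward invariant, and $T'=M$. □

We shall use three conditions, which involve neither $m$ nor $\{u_k\}$.

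**(C1)** $X$ is tame.

**(C2)** Every minimal set contains a point $y_0$ such that $T_X(y_0)$ has no fork.

**(C3)** For each type, only countably many points are ends of infinite paths of shielding edges in $X$.

PROPOSITION 3.3 Assume (R) and (C1)–(C3). Then, under random selection, $Q_\infty\subset U$ almost surely.

*Proof.* Consider a run for which the conclusion of Proposition 2.5 holds, and fix a frequent type $(l,\nu)$. Suppose that $K=Q_\infty\cap X$ is nonempty. By Lemma 2.2 it is backward invariant, so it contains a minimal set $M$. Choose $y_0\in M$ as in (C2). Then Lemma 3.2 applies to $T_M(y_0)$.

We show by induction on $j$ that each $y\in M$ is the end of a path of $j$ shielding edges in $K$. For $j=0$ there is nothing to prove. Assume the claim for $j$, and choose distinct points $y_i\in T_M(y_0)$ converging to $y$. Each $y_i$ is the end of a path of $j$ shielding edges in $K$, starting at $x_i$, say. These paths consist of $l$-edges and lie in $T_X(y_0)$. As this tree has no fork, $x_i$ determines $y_i$. Hence the $x_i$ are distinct.

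A subsequence of the paths converges to a path of $j$ shielding edges in $K$ from some $x$ to $y$. The point $x$ is an accumulation point of $T_{Q_\infty}(y_0)$. By Proposition 2.5 it is the head of a shielding edge with tail in $Q_\infty$, and this tail lies in $X$. This completes the induction.

By a diagonal argument, every point of the uncountable set $M$ is the end of an infinite path of shielding edges in $X$. This contradicts (C3). □

## 4. Three classes of functions

### 4.1 *Nonexpanding backward orbits*

Two lemmas prepare the verification of (C3).

LEMMA 4.1 Let $f$ be $C^1$ near a compact set $\Gamma$, with $\|Df\|\le1$ on $\Gamma$ in some operator norm. Suppose that $\{x\in\Gamma:\|Df(x)\|=1\}$ contains no infinite backward orbit. Then the set $\Lambda$ of points of $\Gamma$ with an infinite backward orbit in $\Gamma$ is finite, and $f$ permutes it.

*Proof.* By compactness there is an $L$ such that no $L$ consecutive points of an orbit lie in $\{x\in\Gamma:\|Df(x)\|=1\}$. So $\|Df^L\|<1$ on the compact set $\Gamma_L=\{x:x,f(x),\dots,f^{L-1}(x)\in\Gamma\}$. Hence there are $r>0$ and $\theta<1$ such that $f^L$ is $\theta$-Lipschitz on every closed ball of radius $r$ centred in $\Gamma_L$.

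Cover $\Lambda$ by $N$ sets of diameter at most $r$. Since $\Lambda\subset f^L(\Lambda\cap\Gamma_L)$, induction gives, for every $j$, a cover by $N$ sets of diameter at most $\theta^jr$. Thus $\Lambda$ is finite. Together with $\Lambda\subset f(\Lambda)$ this proves the claim. □

Call an $l$-edge *degenerate* for the type $(l,\nu)$ if $\det\Phi_x=0$, or if it is regular and $\|Df_l(x)\|_\nu=1$.

LEMMA 4.2 Assume (R). Suppose that, for each type $(l,\nu)$, degenerate edges occur only finitely often along any infinite path of $l$-edges in $X$. Then (C3) holds.

*Proof.* Let $\Gamma$ be the compact set of tails of those $l$-edges in $X$ which satisfy $\Phi_xW_\nu\subset\Phi_yW_\nu$. At such an edge the range of $\Phi_y$ contains that of $\Phi_x$, so the edge is regular by (R). Thus $f_l$ is smooth near $\Gamma$ and $\|Df_l\|_\nu\le1$ on $\Gamma$. By hypothesis, Lemma 4.1 applies.

On an infinite path of shielding edges, all sufficiently early edges are nondegenerate. Their tails therefore lie in $\Gamma$, and hence in $\Lambda$. The only $l$-edge from $x\in\Lambda$ leads to $f_l(x)\in\Lambda$. So the path ends in the finite set $\Lambda$. □

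### 4.2 *Polynomial systems*

We call a real polynomial system $g$, with degrees $d_1,\dots,d_n\ge1$, *nondegenerate* if its leading forms have no common zero in $\mathbb C^n\setminus\{0\}$, all its complex zeros are regular, and (R) holds. Almost every system of given degrees is nondegenerate.

Let $\mathbb F$ be the countable field generated by the coefficients of $g$ and the side lengths of $Q$. Almost all tuples $(h_1,\dots,h_s)$ are algebraically independent over $\mathbb F$. For these we use the familiar device of conjugating by an automorphism of $\mathbb C$, here in order to make the step sizes large.

LEMMA 4.3 If $g$ is a nondegenerate polynomial system and $h_1,\dots,h_s$ are algebraically independent over $\mathbb F$, then (C1)–(C3) hold.

*Proof.* For large real $H$ consider the complex solutions of
$$Hg(x)+Dg(x)(y-x)=0.\tag{4.1}$$
By the assumption on the leading forms there are $\rho\ge1$ and $c>0$ such that every $x\in\mathbb C^n$ with $|x|\ge\rho$ satisfies $|g_i(x)|\ge c|x|^{d_i}$ for some $i$. If also $|y|\le2|x|$, then $|Dg_i(x)(y-x)|\le C|x|^{d_i}$. Hence, for large $H$, every solution of (4.1) satisfies
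$$|x|\le\max(\rho,|y|/2).\tag{4.2}$$

A solution with $|x|,|y|\le\rho$ has $g(x)=O(1/H)$. So the distance from $x$ to the complex zeros tends to zero uniformly as $H\to\infty$. At these zeros the derivative of $v=Dg^{-1}g$ is $I$. For large $H$, therefore, $Dg(x)$ is invertible, and the matrix $G=I-H\,Dv(x)=-H(I+o(1))$ satisfies
$$\det G\ne0,\qquad\sum_j\epsilon_jG_{ij}a_j/a_i\ne1.\tag{4.3}$$
Here $i$ and the signs $\epsilon_j=\pm1$ are arbitrary, and $a_1,\dots,a_n\in\mathbb F$ are the side lengths of a box of any of the grids $\mathcal G_0,\dots,\mathcal G_{n-1}$.

Choose an integer $R$ such that all this holds for $H=Rh_1,\dots,Rh_s$. By algebraic independence there is a field automorphism $\sigma$ of $\mathbb C$ which fixes $\mathbb F$ and maps each $h_l$ to $Rh_l$. Applied to coordinates, it sends $l$-edges to solutions of (4.1) with $H=Rh_l$.

Let $\dots\to x_1\to x_0$ be any path. By (4.2) there is a $j_0$, depending only on $x_0$, such that $|\sigma x_j|\le\rho$ for $j\ge j_0$. The conditions $\det Dg\ne0$ and (4.3) express the nonvanishing of rational functions of $(x,H)$ over $\mathbb F$, so $\sigma^{-1}$ preserves them. Since $\|G\|_\nu=\max_i\sum_j|G_{ij}|a_j/a_i$ for real matrices, we conclude:
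$$\text{for }j>j_0\text{ the edge }(x_j,x_{j-1})\text{ is regular and nondegenerate.}\tag{4.4}$$

Lemma 4.2 now gives (C3). Given a minimal set $M$, choose $x_0\in M$ and a point $y_0\in M$ from which a path of length $j_0$ leads to $x_0$. By (4.4) all edges in $T_X(y_0)$ are regular. This gives (C2).

Finally, for fixed $y$ the solutions of (4.1) form a complex algebraic set which is bounded by (4.2), hence finite. As $\sigma$ is injective, each point of $Q$ is the head of only finitely many edges. The $P$-tuples of paths with prescribed sequences of indices and a common end therefore form a semialgebraic set whose projection to that end has finite fibres. This set has dimension at most $n$, so it is a finite union of smooth manifolds of dimension at most $n$ (Bochnak *et al.*, 1998). Projecting to the starting points gives (C1). □

### 4.3 *Entire functions*

LEMMA 4.4 Let $g:\mathbb C\to\mathbb C$ be entire and not affine. Suppose that $g$ has a zero in $Q$ and that all its zeros in $Q$ are simple. Then (R) and (C1)–(C3) hold for all step sizes.

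*Proof.* If $x\in Q$ and $g'(x)w=g(x)$, then $g'(x)\neq0$. This gives (R), and it shows that all edges are regular, which gives (C2).

The $f_l$ are meromorphic, and they are nonconstant because $g$ is not affine. For compositions $F_1,\dots,F_P$ of these maps, consider the tuples with $F_1(x_1)=\dots=F_P(x_P)$. Those at which all $F_i'(x_i)\neq0$ form a smooth complex curve, and the others are countable. This gives (C1).

Fix a type $(l,\nu)$ and write $f=f_l$. Each iterate of $f$ has an attracting fixed point and is holomorphic on a connected set, the complement of a closed countable set. Hence no iterate is locally the identity, and $f$ has only countably many periodic points. We show that the end $x_0$ of an infinite path $(x_i)$ of shielding edges in $X$ is periodic.

The closure $\Gamma$ of $\{x_i:i\ge1\}$ consists of tails of shielding edges, so $f'(x)W_\nu\subset W_\nu$ on $\Gamma$. Thus $|f'|\le1$ on $\Gamma$. Equality requires $f'(x)^4=1$, so it holds only on a finite set $S$. If $S$ contains no cycle, then $x_0$ is periodic by Lemma 4.1.

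Otherwise let $b\in S$ lie on a cycle in $S$. We may assume that no $x_i$ equals $b$, so that a subsequence converges to $b$. Some iterate $F=f^q$ has an expansion
$$F(z)=z+a(z-b)^{r+1}+\cdots,\qquad a\ne0,\quad r\ge1.$$
In the classical coordinate $\zeta(z)=-1/(ra(z-b)^r)$ of Leau and Fatou we have, as $z\to b$,
$$\zeta(F(z))=\zeta(z)+1+o(1),\qquad F'(z)=1-\frac{r+1}{r\zeta(z)}(1+o(1)).$$
If $z$ is close to $b$ and $|F'(z)|\le1$, the second formula gives $|\arg\zeta(z)|\le2\pi/3$. While the orbit of $z$ stays near $b$, the increments of $\zeta$, and hence their sums, have arguments in $[-\pi/6,\pi/6]$. By induction, $|\zeta(F^j(z))|\ge|\zeta(z)|/2$ and $|F^j(z)-b|\le2|z-b|$ for all $j$.

Since $|F'(x_i)|\le1$ for $i\ge q$, this applies along the subsequence converging to $b$. So $x_0=f^i(x_i)$ is arbitrarily close to the cycle of $b$, and therefore lies on it. □

### 4.4 *Almost every smooth function*

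Fix the step sizes, a function $g_0\in C^\infty(\mathbb R^n,\mathbb R^n)$ and $\epsilon>0$. Let
$$g(x)=g_0(x)+\sum_{\alpha\in\mathbb N_0^n}c_\alpha x^\alpha,\tag{4.5}$$
where the $c_\alpha$ are independent and uniformly distributed in $[-\epsilon/\alpha!,\epsilon/\alpha!]^n$. As in the homotopy methods of Chow *et al.* (1978), we use parametric transversality: if $\Psi(\gamma,x)$ is a smooth submersion, then $\Psi(\gamma,\cdot)$ is transverse to a given submanifold for almost every $\gamma$.

A *pattern* is a directed multigraph without loops, with $N$ vertices and $E$ edges labelled by indices $l$. In addition, $D$ of the edges are marked, each with a value of $\nu$. We require that each vertex be the tail of at most two edges, and that the tail of a marked edge be the tail of no other edge. A *realization* assigns distinct points of $X$ to the vertices in such a way that edges labelled $l$ become $l$-edges, marked edges become degenerate, and edges with a common tail have different directions.

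LEMMA 4.5 For almost every $g$ in (4.5), the realizations of each pattern lie in a finite union of submanifolds of $\mathbb R^{nN}$ of dimension at most $n(N-E)-D$. There are none if this number is negative.

*Proof.* There are countably many patterns, so we may fix one. Fix the $c_\alpha$ with $|\alpha|\ge3N$ and collect the others in $\gamma$. Consider the open set of $N$-tuples of distinct points for which edges with a common tail have different directions. On this set let $\Psi(\gamma,\cdot)$ list the vectors $g(x)-Dg(x)w$ for all edges and the pairs $(\Phi_x,\Phi_y)$ for all marked edges.

For a fixed tuple the affine map $\gamma\mapsto\Psi$ is onto. Indeed, polynomials of degree less than $3N$ take arbitrary 2-jets at $N$ distinct points, so each tail can be treated separately. For $w\ne w'$, the vectors $g-Dg\,w$ and $g-Dg\,w'$ can be prescribed freely. At a marked edge, $g-Dg\,w$ and $\Phi_y=Dg$ can be prescribed freely. Then $\Phi_x$ can be prescribed through $D^2g$, by (3.1) and $w\ne0$.

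The pairs $(\Phi_x,\Phi_y)$ defining degeneracy form a semialgebraic set with empty interior. Hence $\Psi$ maps realizations into a fixed finite union of submanifolds of codimension at least $nE+D$. For almost every $\gamma$, the map $\Psi(\gamma,\cdot)$ is transverse to all of them. The coefficient sequences for which transversality fails form a $\sigma$-compact set in the product topology, so Fubini's theorem completes the proof. □

LEMMA 4.6 Almost every $g$ in (4.5) satisfies (R) and (C1)–(C3).

*Proof.* Condition (R) follows from Sard's theorem, since the constant coefficient has a density. Let $g$ also satisfy the conclusion of Lemma 4.5. No edge in $X$ is a loop, because $X$ contains no zero.

*(C1).* At each point of $T_X(y)\setminus\{y\}$ select the first edge of a shortest path to $y$. Following these edges, we extend any finite subset of $T_X(y)$ to a realization with $E=N-1$ and $D=0$. Such realizations lie in countably many manifolds of dimension at most $n$.

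*(C2).* Let $x$ be a fork of $T_X(y)$. Include $x$ and the heads of its two edges in the realization just described. If $x\ne y$, one of the two edges differs in direction from the selected edge at $x$, and we add it. This gives $E=N$. If $x=y$ we can add both edges, and if there are two forks different from $y$ we can add one edge at each. In these two cases $E=N+1$, which is impossible. Thus a tree has at most one fork, its root is never a fork, and $T_X(y)$ has a fork for only countably many $y$.

Now let $M$ be minimal and $y\in M$. If $T_M(y)$ has a fork $x$, then $T_M(x)$ has none. In either case Lemma 3.2 shows that $M$ is uncountable. Hence $M$ contains a point $y_0$ for which $T_X(y_0)$ has no fork.

*(C3).* A degenerate edge cannot lie on a closed path in $X$, since it would then lie on a simple cycle, with $E=N$ and $D=1$. Deleting closed subpaths from a finite path therefore retains all its degenerate edges. If there were $n+1$ of them, we would obtain a realization with $E=N-1$ and $D=n+1$, which is impossible. So Lemma 4.2 applies. □

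## 5. Convergence to the set of zeros

It remains to show that sampling is unlikely to destroy the zeros themselves. Let $\mathcal E$ be the set of points which, for infinitely many $k$, lie within $\delta_k^{3/2}$ of the boundary of a box of $\mathcal G_k$. This set depends only on $Q$, and it has measure zero because $\sum_k\delta_k^{1/2}<\infty$.

LEMMA 5.1 Let $z\in Q$ be a regular zero. Suppose that all $h_l<1$ or that $z\notin\mathcal E$. Then there are $C>0$ and $\kappa<1$, independent of $m$ and $\{u_k\}$, such that $\mathbb P(z\notin Q_\infty)\le C\kappa^m$.

*Proof.* Fix nested boxes $B_k\in\mathcal G_k$ containing $z$. Let $\pi_k$ be the maximum over $l$ of the proportion of $B_k$ which $f_l$ does not map into $B_k$.

If $h_l<1$, then near $z$
$$f_l(x)=h_lz+(1-h_l)x',\qquad x'=x+O(|x-z|^2).$$
For $x\in B_k$ outside a boundary layer of width $O(\delta_k^2)$ we have $x'\in B_k$, and so $f_l(x)\in B_k$ by convexity. If $h_l=1$, then $f_l(x)=z+O(\delta_k^2)$ on $B_k$, and this point lies in $B_k$ for large $k$ because $z\notin\mathcal E$. Hence $\pi_k=O(\delta_k)$.

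Each $B_k$ contains a box $B_j$ with $\pi_j<1$, so $\pi_k<1$ for every $k$. Choose $\kappa\in(0,1)$ with $\pi_k\le\kappa$ for all $k$. Given that $B_{k-1}\in\mathcal B_{k-1}$, the box $B_k$ is discarded with probability at most $\pi_k^m$. Therefore $\mathbb P(z\notin Q_\infty)\le\kappa^{m-1}\sum_k\pi_k$. □

We can now prove the main result.

THEOREM 5.2 Let $s\ge2$ and let $h_1,\dots,h_s\in(0,1]$ be distinct. Assume one of the following.

(a) $g$ is a nondegenerate polynomial system and the step sizes are algebraically independent over $\mathbb F$, as almost all are.

(b) $g:\mathbb C\to\mathbb C$ is entire and not affine, has a zero in $Q$, and has only simple zeros in $Q$.

(c) $g$ is given by (4.5), with coefficients outside a null set depending only on $g_0$, $\epsilon$, $Q$ and the step sizes.

Run the algorithm with the Newton maps (1.1), any sequence satisfying (2.1), and random selection with any fixed $m\ge1$. Let $r_k=\max_{x\in Q_k}d(x,\mathcal N)$, with $r_k=0$ if $Q_k$ is empty. Then:

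(i) Almost surely $Q_\infty\subset\mathcal N$, and $r_k=O(\mu^k)$ for every $\mu>\max(1-h_{\min},2^{-1/n})$.

(ii) There are $C>0$ and $\kappa<1$, independent of $m$ and $\{u_k\}$, such that
$$\mathbb P(Q_\infty=\mathcal N)\ge1-C\kappa^m.$$
In case (b), if some $h_l=1$, we assume here that $\mathcal N\cap\mathcal E=\emptyset$.

(iii) If $h_{\min}>1-2^{-1/n}$, there is a constant $C'$, depending only on $Q$ and $h_{\min}$, such that almost surely
$$r_k\le C'\delta_k\quad\text{and}\quad|\mathcal B_k|\le C'|\mathcal N|\qquad\text{for all large }k.$$

*Proof.* By Lemmas 4.3, 4.4 and 4.6, Proposition 3.3 applies. So, almost surely, $Q_k\subset U$ for large $k$. If $\mathcal N$ is empty, then $Q_k$ is eventually empty and there is nothing more to prove. Otherwise, every selected box contains the image of a point of $Q_{k-1}$, and (3.2) gives
$$r_k\le\lambda r_{k-1}+\delta_k\qquad\text{for large }k.$$
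Since $\lambda\in(1-h_{\min},1)$ was arbitrary and $\delta_k\asymp2^{-k/n}$, this proves (i).

In (iii) we choose $\lambda<2^{-1/n}$. The recursion then bounds $\limsup r_k/\delta_k$ in terms of $Q$ and $\lambda$. A ball of radius $O(\delta_k)$ meets a bounded number of boxes of $\mathcal G_k$, which proves (iii).

For (ii) we apply Lemma 5.1 to each of the finitely many zeros. In case (a) the step sizes are transcendental, hence less than one. In case (c) the set $(g-c_0)(\mathcal E)$ has measure zero and does not depend on the constant coefficient $c_0$, so almost every $g$ has no zero in $\mathcal E$. □

REMARKS 5.3

(a) The function in Example 3.1(a) belongs to case (b). For any two distinct step sizes in $[0.3,1)$, exact selection keeps all $2^k$ boxes at every step. Random selection almost surely keeps a bounded number of boxes, and these shrink to zeros.

(b) The theorem is asymptotic. The proof gives no bound on the step at which the last spurious box disappears. This step and the implied constant in (i) depend on the run and on $m$.

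(c) We have treated the maps (1.1). The iterated Newton maps and the Armijo rule in Sections 4 and 5 of Dellnitz *et al.* (2002) are not covered, nor are test points on a fixed grid.
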